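\documentclass[a4paper,10pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[margin=30mm]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\P}{\mathbb{P}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\Ent}{Ent}

\title{Sharp regularity thresholds for synchronous coupling in autoregressions with a bounded regression function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider the real autoregression $X_t=r(X_{t-1})+\varepsilon_t$, where $r$ is bounded with a uniformly continuous derivative and the noise density is locally bounded away from zero. Doukhan and Truquet showed that a positive Lyapunov exponent prevents synchronization, provided the coupled trajectories satisfy a uniform integrability condition. We determine, within a scale of moduli of continuity $\omega$ for $r'$, exactly when this condition can be deleted. This is possible if and only if $\int_1^\infty s^{-2}\log(1/\omega(e^{-s}))\,ds=\infty$. When the integral converges, an arbitrarily large exponent is compatible with functional dependence coefficients that decay faster than every power. In the same scale, a positive exponent always excludes a Bernoulli shift representation in the innovations if and only if $\omega$ is a H\"older modulus. In that case the law of $X_0$ given all the innovations has dimension one. We also show that, for bounded Lipschitz $r$, a negative exponent yields a representation with geometrically decaying coefficients.
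\end{abstract}

\noindent{\sl 2020 Mathematics Subject Classification:} Primary 60J05; secondary 37H15, 37A35, 62M10.\\
{\sl Keywords and Phrases:} Functional dependence, Bernoulli shift, Lyapunov exponent, synchronization, modulus of continuity, folding entropy.

\section{Introduction}

Limit theorems for nonlinear time series require some measure of how fast the past is forgotten. Mixing coefficients \cite{D} provide one at the level of distributions. The functional dependence measure of \cite{Wu} works with paths. It starts from a causal Bernoulli shift representation $X_t=H(\varepsilon_t,\varepsilon_{t-1},\ldots)$ in i.i.d.\ variables. Its coefficient $\delta_q(n)$, $q\ge1$, is the $L^q$ norm of the change in $X_n$ when $\varepsilon_0$ is replaced by an independent copy.

We study this approach for the model
\begin{equation}\label{ar}
X_t=f_t(X_{t-1}),\qquad f_t(x)=r(x)+\varepsilon_t,\qquad t\in\Z,
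\end{equation}
where $r:\R\to\R$ is Borel and the $\varepsilon_t$ are i.i.d.\ with density $f_\varepsilon$. Throughout, $(X_t)$ is stationary and $\varepsilon_{t+1}$ is independent of $(X_s)_{s\le t}$. We write $P$ for the transition kernel, $\pi$ for the law of $X_0$, $f_\pi$ for its density, $m$ for Lebesgue measure, and $f_s^t=f_t\circ\cdots\circ f_s$. Most of our results use the following assumption.
\begin{itemize}
\item[(D)] The function $r$ is bounded, and $f_\varepsilon$ is bounded away from zero on compact sets.
\end{itemize}
Under (D), Doeblin's condition holds in one step, so the chain is uniformly ergodic \cite{MT}. Moreover, $\pi$ is unique and equivalent to $m$.

We say that there is a \emph{natural representation} if $X_0$ is a.s.\ a measurable function of the innovations $(\varepsilon_t)_{t\le0}$ of \eqref{ar}. Let $\varepsilon_1'$ be an independent copy of $\varepsilon_1$ and set
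\[
X_1'=r(X_0)+\varepsilon_1',\qquad X_t'=f_2^t(X_1')\quad(t\ge2),\qquad D_t=X_t-X_t'.
\]
If a natural representation exists, then $\delta_q(n)=\|D_{n+1}\|_q$. The Lyapunov exponent is $\lambda=\E\log|r'(X_0)|$.

Doukhan and Truquet \cite[Theorem 3.1]{DT} proved that $\P(D_n\to0)=0$ when (D) holds, $r'$ is bounded and uniformly continuous, $\lambda>0$, and the ratios $Q_t=|D_{t+1}/D_t|$ satisfy
\begin{equation}\label{UI}
\lim_{\eta\downarrow0}\sup_{t\ge2}\E\left[\log_-Q_t\,\mathbf 1_{\{|r'(X_t)|\le\eta,\ |D_t|\le\delta_0\}}\right]=0\quad\text{for some }\delta_0>0.
\end{equation}
Since $(X_1,X_1')$ has a positive density, an equivalent conclusion is that almost every pair of starting points a.s.\ fails to synchronize. Condition \eqref{UI} bears on the very coupling that one wishes to understand. The conclusion also leaves room for $D_n\to0$ in probability, so it does not decide whether a natural representation exists; see \cite[Remark 3.2]{DT}.

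Our main result, Theorem~\ref{main}, addresses both points in terms of the modulus of continuity of $r'$ alone. Write this modulus as $\omega(\delta)=\exp\{-g(\log(1/\delta))\}$, where $g$ is concave, $g(s)\le s$ and $g(s)/\log s\to\infty$. Consider all models satisfying (D) with this modulus and with $\lambda>0$. Condition \eqref{UI} can be deleted for all of them if and only if $\int_1^\infty g(s)s^{-2}ds=\infty$. A natural representation is impossible for all of them if and only if $\omega$ is a H\"older modulus. These two thresholds are distinct. The second rests on an entropy formula, Theorem~\ref{entropy}, which assumes only ergodicity and integrability conditions, and which also covers discontinuous and unbounded functions $r$.

Several earlier works are close to ours. Scheutzow and Vorkastner \cite{SV} constructed monotone random maps with a common fixed point which synchronize despite a positive exponent. Our counterexamples adapt their mechanism of rare and very strong contractions to additive noise. The two-point motion is described according to the sign of $\lambda$ in \cite{BS} for stochastic flows, and in \cite{GHL} for a class of $C^2$ circle endomorphisms without critical points. Entropy formulas for $C^2$ random maps of compact manifolds are due to \cite{LY} in the invertible case and to \cite{Liu} in the noninvertible case. See \cite{NS} for recent work on non-smooth deterministic maps. We therefore claim no novelty for the entropy formula when $r$ is $C^2$ and periodic. Our contribution lies in the two exact thresholds and in the weak assumptions of Theorem~\ref{entropy}. The origins of the techniques are indicated where they are used.

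Section~\ref{s2} constructs the counterexamples. Section~\ref{s3} states and proves the main theorem and the entropy formula. It also recovers the theorem of \cite{DT} without any continuity assumption. Section~\ref{s4} deals with $\lambda\le0$ and answers, for bounded Lipschitz $r$, the question on negative exponents raised in \cite[Section 5]{DT}. Section~\ref{s5} lists some remaining problems.

\section{Pathological smooth examples}\label{s2}

\subsection{A scale of moduli of continuity}

A \emph{gauge} is a concave increasing function $g:[0,\infty)\to[0,\infty)$ such that $g(s)\le s$ for all $s$ and $g(s)/\log s\to\infty$ as $s\to\infty$. Such a function is a subadditive, $1$-Lipschitz bijection of $[0,\infty)$, and $g(s)/s$ is nonincreasing. We associate with it the modulus
\[
\omega(\delta)=\exp\{-g(\log(1/\delta))\},\qquad 0<\delta\le1.
\]
The function $\omega$ is increasing and $\omega(\delta)/\delta$ is nonincreasing. The gauge $g(s)=\alpha s$, $0<\alpha\le1$, gives $\omega(\delta)=\delta^\alpha$.

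Let $\mathcal C(g)$ be the class of models satisfying (D) for which $r$ is $C^1$, $\lambda>0$ and, for some $C_r\ge1$,
\begin{equation}\label{mod}
|r'(x)-r'(y)|\le C_r\,\omega(|x-y|),\qquad 0<|x-y|\le1.
\end{equation}
In this class $r'$ is bounded, by \eqref{mod} and the mean value theorem. Since $\lambda>0$, the variable $\log|r'(X_0)|$ is then integrable. Thus all the assumptions of \cite[Theorem 3.1]{DT} hold, except possibly \eqref{UI}.

\subsection{Synchronization with an arbitrarily large exponent}

\begin{proposition}\label{ex}
Let $g$ be a gauge, $\Lambda>0$ and $f_\varepsilon(x)=e^{-|x|}/2$.
\begin{itemize}
\item[(i)] If $g(s)/s\to0$, there is a $C^\infty$ function $r:\R\to[0,1]$ such that the model belongs to $\mathcal C(g)$, has $\lambda\ge\Lambda$, and admits a natural representation.
\item[(ii)] If $\int_1^\infty g(s)s^{-2}ds<\infty$, one can require in addition that $\E\diam f_1^n(\R)=O(n^{-p})$ for every $p>0$. Then $\sup_{x,y}|f_1^n(x)-f_1^n(y)|\to0$ and $D_n\to0$ a.s., and $\delta_q(n)=O(n^{-p})$ for all $p>0$ and $q\ge1$.
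\end{itemize}
\end{proposition}

\begin{proof}
Let $\psi$ be the $1$-periodic function with $\psi(0)=0$ and $\psi(x)=\exp\{-(x(1-x))^{-1/2}\}$ on $(0,1)$. It is $C^\infty$, all its derivatives vanish at the integers, and $c_\psi=\int_0^1|\log|\psi'(x)||\,dx$ is finite. Let $1\le N_0\le N_1\le\cdots$ be integers, to be chosen below, such that $u_k=\log N_k$ satisfies
\begin{equation}\label{seq}
\sum_{k\ge0}e^{-k}g(u_k)<\infty,\qquad \sum_{k\ge0}e^{-k}u_k=\infty.
\end{equation}
For an integer $a\ge1$, define
\[
r(x)=\frac{\omega(1/N_k)}{N_k}\,\psi(aN_kx),\qquad k\le|x|\le k+1.
\]
Then $r$ is $C^\infty$, its derivative is bounded, and $0\le r(x)\le e^{-u_k}$ for $|x|\ge k$. If $x$ and $y$ lie in the same interval between consecutive integers and $|x-y|=\delta$, then, for the corresponding $k$,
\[
|r'(x)-r'(y)|\le C_a\,\omega(1/N_k)\min(1,N_k\delta)\le C_a\,\omega(\delta).
\]
The last inequality uses the monotonicity of $\omega$ if $N_k\delta\ge1$, and that of $\omega(\delta)/\delta$ otherwise. Inserting an integer between $x$ and $y$ when necessary gives \eqref{mod}.

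Since $0\le r\le1$, we have $f_\pi(x)\le e^{1-|x|}/2$ for every $a$. Hence
\[
\lambda\ge\log a-e\sum_{k\ge0}e^{-k}\bigl(g(u_k)+c_\psi\bigr).
\]
We fix $a$ so that $\lambda\ge\Lambda$, and then $A>0$ so that $\|r'\|_\infty\le e^A$.

Set $\xi_t=u_k$ if $k+1\le|\varepsilon_t|<k+2$, and $\xi_t=0$ if $|\varepsilon_t|<1$. These variables are i.i.d., and $\E\xi_0=\infty$ by \eqref{seq}. For every $x$ we have $|f_t(x)|\ge|\varepsilon_t|-1$, so $0\le r(f_t(x))\le e^{-\xi_t}$. Therefore $f_t^{t+1}(\R)$ has diameter at most $e^{-\xi_t}$, and
\begin{equation}\label{diam}
\diam f_{t-n}^t(\R)\le\min_{1\le j\le n}\exp(Aj-\xi_{t-j}).
\end{equation}
By the Borel--Cantelli lemma, $\xi_{-j}>2Aj$ for infinitely many $j$, a.s. Thus $\diam f_{-n}^0(\R)\to0$. As $X_0\in f_{-n}^0(\R)$, we obtain the natural representation $X_0=\lim_nf_{-n}^0(0)$.

It remains to choose the $N_k$. We take $N_k=\lceil e^{v_k}\rceil$ for a nondecreasing sequence $v_k\ge0$. Then $v_k\le u_k\le v_k+1$, so it suffices to check \eqref{seq} for $(v_k)$.

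For (i), pick $k_1<k_2<\cdots$ with $g(e^{k_i})\le2^{-i}e^{k_i}$. Put $v_k=0$ for $k<k_1$ and $v_k=e^{k_i}$ for $k_i\le k<k_{i+1}$. The first series in \eqref{seq} is at most $\sum_i2^{1-i}$, and the second has infinitely many terms equal to one.

For (ii), the assumption gives $\sum_ke^{-k}g(e^k)<\infty$. Pick $1\le c_k\uparrow\infty$ with $\sum_kc_ke^{-k}g(e^k)<\infty$, and put $v_k=c_ke^k$. Since $g(v_k)\le c_kg(e^k)$, condition \eqref{seq} holds. For $u_{k-1}\le s<u_k$ we have
\[
s\,\P(\xi_0>s)\ge u_{k-1}e^{-k-1}\ge e^{-2}c_{k-1},
\]
so $s\,\P(\xi_0>s)\to\infty$. By \eqref{diam} and independence,
\[
\P\bigl(\diam f_1^{n+1}(\R)>e^{-\sqrt n}\bigr)\le\exp\Bigl\{-\sum_{j=1}^n\P(\xi_0>Aj+\sqrt n)\Bigr\}.
\]
This is $O(n^{-p})$ for every $p$, because $\sum_{j\le n}(Aj+\sqrt n)^{-1}\sim(\log n)/(2A)$. The diameter is at most one, so its expectation is also $O(n^{-p})$. The other assertions follow from summability and from $|D_{n+1}|\le\diam f_2^{n+1}(\R)\le1$.
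\end{proof}

\begin{remark}\label{fails}
Condition \eqref{UI} fails in all these examples. Indeed, given $\delta_0>0$, there is $\delta_1>0$ such that the event $\{\delta_1\le|D_2|\le\delta_0\}$ has positive probability. This event is independent of $\varepsilon_2$, and on it $\log_-Q_2\ge\xi_2+\log\delta_1$. Moreover $|r'(X_2)|\le\eta$ once $|\varepsilon_2|$ is large. For $t=2$, the expectation in \eqref{UI} is thus infinite for every $\eta>0$.
\end{remark}

\section{Positive exponents and synchronous couplings}\label{s3}

\subsection{Two regularity thresholds}

Let $\mathcal E=\sigma(\varepsilon_t:t\in\Z)$ and let $\mu_t$ be the conditional law of $X_t$ given $\mathcal E$. It depends only on $(\varepsilon_s)_{s\le t}$. Write $B(x,\rho)=[x-\rho,x+\rho]$. A probability measure $\mu$ has \emph{exact dimension one} if $\log\mu(B(x,\rho))/\log\rho\to1$ as $\rho\downarrow0$, for $\mu$-almost every $x$.

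\begin{theorem}\label{main}
Let $g$ be a gauge.
\begin{itemize}
\item[(a)] One has $\P(D_n\to0)=0$ for every model in $\mathcal C(g)$ if and only if
\begin{equation}\label{div}
\int_1^\infty\frac{g(s)}{s^2}\,ds=\infty.
\end{equation}
Under \eqref{div}, each model in $\mathcal C(g)$ has a constant $\delta>0$ such that, almost surely, $\limsup_n|D_n|\ge\delta$ and
\begin{equation}\label{sep}
\limsup_{n\to\infty}|f_1^n(x)-f_1^n(y)|\ge\delta\quad\text{for every $x$ and $m$-almost every $y$.}
\end{equation}
\item[(b)] No model in $\mathcal C(g)$ has a natural representation if and only if
\begin{equation}\label{hold}
\lim_{s\to\infty}g(s)/s>0.
\end{equation}
Under \eqref{hold}, for each model in $\mathcal C(g)$, the measure $\mu_0$ a.s.\ has exact dimension one and
\begin{equation}\label{small}
\lim_{\rho\downarrow0}\ \sup_{n\ge1}\P(|D_n|\le\rho)=0.
\end{equation}
\end{itemize}
\end{theorem}

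\begin{remark}
Property \eqref{small} gives $\inf_n\|D_n\|_q>0$. By Fatou's lemma, it also gives $\P(D_{n_k}\to0)=0$ along every deterministic subsequence.

The gauges $g(s)=s/\log^\beta(s+e^{\beta+1})$, $\beta\ge0$, display all three regimes: \eqref{hold} holds only for $\beta=0$, and \eqref{div} holds exactly for $\beta\le1$. For $0<\beta\le1$, Proposition~\ref{ex}(i) provides models with a natural representation whose trajectories nevertheless satisfy \eqref{sep}. By Remark~\ref{fails}, these models are outside the scope of \cite[Theorem 3.1]{DT}.
\end{remark}

The necessity of \eqref{div} and \eqref{hold} follows from Proposition~\ref{ex}. Their sufficiency is proved in the next two subsections.

\subsection{Hyperbolic times}

We look for times at which a small neighborhood of the starting point has been expanded to a fixed size with bounded distortion. These are a variant of the hyperbolic times of \cite{ABV}. The usual argument for their existence requires slow recurrence to the critical set, which here would amount to integrability of the variable $\chi_0$ below. That integrability may fail.

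Instead we use the recurrence of a random exchange process. See \cite{Z} for the criterion of Kesten and Kellerer and its extensions. The boundedness and tail conditions imposed there for random increments are not available to us, so we give a direct proof.

\begin{lemma}\label{hyp}
Consider a model in $\mathcal C(g)$ and assume \eqref{div}. Set
\[
c=\lambda/2,\qquad \zeta_s=\log|r'(X_s)|,\qquad \chi_s=g^{-1}\bigl(2\log_-|r'(X_s)|\bigr).
\]
There is a constant $C>0$ such that, almost surely, infinitely many $t\ge1$ satisfy
\begin{equation}\label{ht}
\sum_{u=s}^{t-1}\zeta_u\ge c(t-s)+\chi_s-C\qquad\text{for all }0\le s<t.
\end{equation}
\end{lemma}

\begin{proof}
The claim concerns only the law of $(X_s)_{s\ge0}$. We may therefore use the split chain associated with a minorization $P(x,\cdot)\ge\beta\nu(\cdot)$, $x\in\R$; see \cite{MT}. Let $0<T_0<T_1<\cdots$ be its regeneration times, let $T_{-1}=0$, and let $\mathcal B_j=\{T_{j-1},\ldots,T_j-1\}$. The blocks $(X_s)_{s\in\mathcal B_j}$, $j\ge1$, are i.i.d.\ and independent of block $0$. They satisfy $\E\sum_{s\in\mathcal B_1}\phi(X_s)=\beta^{-1}\int\phi\,d\pi$ for $\phi\in L^1(\pi)$. Put
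\[
\Sigma_j=K\wedge\sum_{s\in\mathcal B_j}(\zeta_s-c),\qquad
\Xi_j=\sum_{s\in\mathcal B_j}\bigl(\chi_s+|\zeta_s-c|\bigr),
\]
where $K>0$ is so large that $b:=\E\Sigma_1/2>0$. Since $g$ is subadditive and $g(s)\le s$, we have $\E g(\Xi_1)<\infty$. Define
\[
Z_0=\Xi_0,\qquad Z_j=\max(Z_{j-1}-\Sigma_j,\ \Xi_j).
\]
If $t=T_j$ and $s\in\mathcal B_i$ with $i\le j$, then
\[
\chi_s-\sum_{u=s}^{t-1}(\zeta_u-c)\le\Xi_i-\Sigma_{i+1}-\cdots-\Sigma_j\le Z_j.
\]
It is thus enough to find $C$ such that $Z_j\le C$ infinitely often, a.s.

Let $F(z)=\int_0^{z_+}\P(\Xi_1>u)\,du$ and $V(z)=\int_0^ze^{-F(u)/b}du$ for $z\in\R$. The function $V$ is $C^1$, increasing and concave. We claim that $V(\infty)=\infty$. Otherwise $zV'(z)\le V(\infty)$ for $z>0$, and so $F(z)\ge b\log_+z-C'$ for some constant $C'$. The right derivative $g'$ is nonincreasing with values in $[0,1]$. Hence $\{g'>v\}$ is an interval with endpoints $0$ and $z_v\in[0,\infty]$. Tonelli's theorem then gives
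\begin{align*}
\E g(\Xi_1)&=\int_0^\infty g'(u)\P(\Xi_1>u)\,du=\int_0^1F(z_v)\,dv\\
&\ge b\int_1^\infty\frac{g'(u)}u\,du-C'=b\int_1^\infty\frac{g(s)-g(1)}{s^2}\,ds-C'=\infty,
\end{align*}
a contradiction.

For $z\ge0$, we have
\[
\E\bigl(V(\Xi_1)-V(z)\bigr)_+=\int_z^\infty e^{-F(u)/b}\P(\Xi_1>u)\,du\le bV'(z).
\]
Using $\Sigma_1\le K$ and concavity, we get, for $z\ge K$,
\begin{align*}
\E V\bigl(\max(z-\Sigma_1,\Xi_1)\bigr)&\le\E V(z-\Sigma_1)+\E\bigl(V(\Xi_1)-V(z-K)\bigr)_+\\
&\le V(z)-2bV'(z)+bV'(z-K).
\end{align*}
Since $V'(z-K)/V'(z)\to1$, the right side is at most $V(z)$ for all $z>C$, provided $C$ is large. We also take $C$ so large that $\P(\Sigma_1\ge b,\ \Xi_1\le C-b)>0$.

Fix $i$. Given $Z_i$, the process $(V(Z_j))_{j\ge i}$, stopped when $Z$ enters $[0,C]$, is a nonnegative supermartingale. As $V(\infty)=\infty$, the sequence $Z_j$ a.s.\ has a finite limit on the event $\{Z_j>C\text{ for all }j\ge i\}$. But a.s.\ infinitely many $j$ satisfy $\Sigma_j\ge b$ and $\Xi_j\le C-b$. On that event, each such $j>i$ gives $Z_j\le Z_{j-1}-b$. The event therefore has probability zero, for every $i$.
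\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}(a)]
Assume \eqref{div}. Since $g(s)/\log s\to\infty$, we can fix $\ell>0$ with
\[
C_r\sum_{j\ge1}e^{-g(\ell+cj)/2}\le\frac12 .
\]
Set $\delta=e^{-\ell-C-2}/4$. By Fubini's theorem and the equivalence of $\pi$ and $m$, almost every noise sequence has the following property: for $m$-almost every $y$, the orbit $y_0=y$, $y_s=f_1^s(y)$ satisfies \eqref{ht} for infinitely many $t$. Fix such a noise sequence, point $y$ and time $t$. Evaluate $\zeta_s$ and $\chi_s$ along this orbit, and put
\[
S_s=\sum_{u=s}^{t-1}\zeta_u,\qquad R=e^{-\ell-C-1-S_0}\le e^{-ct}.
\]
We claim that if $0<|z-y|\le R$, then the orbit $(z_s)$ of $z$ satisfies
\begin{equation}\label{dist}
|z_s-y_s|=|z-y|\,e^{S_0-S_s+\theta_s},\qquad|\theta_s|\le1,\qquad0\le s\le t.
\end{equation}
This holds for $s=0$ with $\theta_0=0$. Suppose that it holds up to some $s<t$. By \eqref{ht},
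\[
|z_s-y_s|\le e^{-\ell-C-S_s}\le e^{-\ell-c(t-s)-\chi_s}.
\]
By the mean value theorem, $z_{s+1}-y_{s+1}=(z_s-y_s)r'(y_s)(1+\gamma_s)$, where
\[
|\gamma_s|\le C_r\exp\{-\zeta_s-g(\ell+c(t-s)+\chi_s)\}\le C_re^{-g(\ell+c(t-s))/2}.
\]
Here we used $g(u+v)\ge(g(u)+g(v))/2$ and $g(\chi_s)/2\ge-\zeta_s$. Hence $\sum_{u\le s}|\gamma_u|\le1/2$. Since $|\log(1+\gamma)|\le2|\gamma|$ for $|\gamma|\le1/2$, the sum $\theta_{s+1}=\sum_{u\le s}\log(1+\gamma_u)$ lies in $[-1,1]$. This proves \eqref{dist}. Taking $s=t$ yields
\begin{equation}\label{ann}
R/2\le|z-y|\le R\quad\Longrightarrow\quad|z_t-y_t|\ge2\delta.
\end{equation}

For any $x\in\R$ and $N\ge1$, consider the Borel set
\[
W=\{z:|f_1^n(z)-f_1^n(x)|<\delta\text{ for all }n\ge N\}.
\]
If $y\in W$ and $t\ge N$ are as above, then \eqref{ann} shows that $W$ fills at most half of $B(y,R)$. As $t$ can be arbitrarily large, $y$ is not a density point of $W$. This applies to almost every $y\in W$, so $m(W)=0$ by Lebesgue's density theorem. Taking the union over $N$ proves \eqref{sep}.

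Finally, $D_n=f_2^n(X_1)-f_2^n(X_1')$, and $X_1'$ has a density conditionally on $X_0$ and $\mathcal E$. Applying \eqref{sep} to the shifted noise gives $\limsup_n|D_n|\ge\delta$ a.s.
\end{proof}

\subsection{An entropy formula}\label{sent}

We now drop assumption (D). For a $\sigma$-field $\mathcal A$, let $\kappa$ be the conditional law of $X_0$ given $\mathcal A$, and set
\[
\Ent(X_0\mid\mathcal A)=-\E\log\kappa(\{X_0\})\in[0,\infty].
\]
Define also
\[
M(x)=\sup_{0<|y-x|<1}\frac{|r(y)-r(x)|}{|y-x|}.
\]
This function is Borel, since each set $\{M>u\}$ is the inverse image of an open subset of $\R^2$ under $x\mapsto(x,r(x))$.

We use three classical facts from \cite{F}. First, $r$ is differentiable $m$-a.e.\ on $\{M<\infty\}$ (Stepanov). Second, the change of variables formula holds for injective Lipschitz maps on Borel sets. Third, for Radon measures $\nu',\nu$ on $\R$, the ratio $\nu'(B(x,\rho))/\nu(B(x,\rho))$ converges $\nu$-a.e., as $\rho\downarrow0$, to the finite density of the absolutely continuous part of $\nu'$ (Besicovitch).

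Suppose that $r'$ exists and is nonzero on a Borel set $G$ with $\pi(G)=1$. Then $G$ is a countable disjoint union of Borel sets $G_j$ on which $r$ is injective and Lipschitz. To see this, cover $G$ by the Borel sets
\[
\{x\in G:\ |y-x|/n\le|r(y)-r(x)|\le n|y-x|\text{ whenever }|y-x|<1/n\},
\]
and cut the $n$th set into pieces of diameter less than $1/n$. If $r(X_0)$ is $\mathcal A$-measurable, it follows that
\begin{equation}\label{shannon}
\Ent(X_0\mid\mathcal A)=\sum_j\E\,\varphi\bigl(\P(X_0\in G_j\mid\mathcal A)\bigr),\qquad\varphi(u)=-u\log u.
\end{equation}

\begin{theorem}\label{entropy}
Let $(X_t)$ be an ergodic stationary solution of \eqref{ar}, with $r$ Borel and any noise density. Assume that
\begin{equation}\label{A}
\E\log_+M(X_0)<\infty,\qquad\E\log_-|r'(X_0)|<\infty,\qquad\Ent(X_0\mid r(X_0),\varepsilon_0)<\infty.
\end{equation}
Then
\[
\Ent(X_0\mid r(X_0),\mathcal E)=\max(\lambda,0).
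\]
If $\lambda>0$, then $\mu_0$ a.s.\ has exact dimension one, $X_0$ is not a measurable function of $(\varepsilon_t)_{t\in\Z}$, and \eqref{small} holds.
\end{theorem}

\begin{remark}
The left side is a folding entropy in the sense of Ruelle. Our lower bound is a version of his positivity of entropy production \cite{R1,R2}, arranged so that no differential entropy need be finite. The upper bound follows the classical link between entropy, exponent and dimension for interval maps; see \cite{HR,LW}.
\end{remark}

\begin{proof}
Let $\mathcal E_k=\sigma(\varepsilon_t:t>-k)$ for $k\ge0$, and set
\[
h_k=\Ent(X_0\mid r(X_0),\mathcal E_k),\qquad h=\Ent(X_0\mid r(X_0),\mathcal E).
\]
The future innovations are independent of $(X_0,\varepsilon_0)$, so $h_1<\infty$. By Jensen's inequality and martingale convergence, each term of the series \eqref{shannon} for $h_k$ decreases to the corresponding term for $h$. Dominated convergence gives $h_k\downarrow h$.

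\emph{Step 1: $h\ge\lambda$.} Condition on $\mathcal E_0$. Then $X_0$ has density $p_0=f_\pi$, the maps $f_1,f_2,\ldots$ are fixed, and every $X_t$ lies in $G$ a.s. Changing variables on each $G_j$ shows by induction that $X_t$ has a conditional density $p_t$, where
\[
p_{t+1}(z)=\sum_{y\in G:\,f_{t+1}(y)=z}\frac{p_t(y)}{|r'(y)|}.
\]
Given also $X_{t+1}=z$, the law of $X_t$ has weights proportional to the terms of this sum. Consequently
\[
J_t=\log|r'(X_t)|+\log p_{t+1}(X_{t+1})-\log p_t(X_t)
\]
is nonnegative and a.s.\ finite, and $\E J_t=h_t$ by stationarity. For fixed $k\ge1$,
\[
\sum_{t=k}^{n-1}J_t=\sum_{t=k}^{n-1}\log|r'(X_t)|+\log p_n(X_n)-\log p_k(X_k).
\]
For $u>0$,
\[
\P\bigl(p_n(X_n)\le uf_\pi(X_n)\bigr)=\E\int p_n\mathbf 1_{\{p_n\le uf_\pi\}}\,dm\le u.
\]
The variable $f_\pi(X_n)$ is positive and its law does not depend on $n$. Thus $n^{-1}\log_-p_n(X_n)\to0$ in probability. By the ergodic theorem, for each $\eta>0$, the probability that $n^{-1}\sum_{t=k}^{n-1}J_t\ge\lambda-\eta$ tends to one. This average is nonnegative and has mean at most $h_k$. Hence $h_k\ge\lambda$ for every $k$, and $h\ge\lambda$.

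\emph{Step 2: the upper bound and the dimension.} Let $\kappa_t$ be the law of $X_t$ given $r(X_t)$ and $\mathcal E$. Put
\[
I_t=-\log\kappa_t(\{X_t\}),\qquad\Phi_t(\rho)=\mu_t(B(X_t,\rho)),
\]
so that $\E I_t=h$. Since $\mu_{t+1}$ is the image of $\mu_t$ under $f_{t+1}$,
\begin{equation}\label{crude}
\Phi_t(\rho)\le\Phi_{t+1}(M(X_t)\rho),\qquad0<\rho<1.
\end{equation}
By Besicovitch's theorem, a.s., for all open intervals $U$ with rational endpoints,
\[
\frac{\mu_t\bigl(U\cap f_{t+1}^{-1}B(X_{t+1},\rho)\bigr)}{\Phi_{t+1}(\rho)}\longrightarrow\kappa_t(U)\qquad(\rho\downarrow0).
\]
Fix $\eta>0$. If $X_t\in U$ and $\rho$ is small, then $B(X_t,\rho)$ lies in $U$ and is mapped by $f_{t+1}$ into $B(X_{t+1},e^\eta|r'(X_t)|\rho)$. Letting $U$ shrink to $\{X_t\}$, we obtain
\[
\limsup_{\rho\downarrow0}\frac{\Phi_t(\rho)}{\Phi_{t+1}(e^\eta|r'(X_t)|\rho)}\le e^{-I_t}.
\]

For $\rho_0\in(0,1)$, call $t$ \emph{good} if the last ratio is at most $e^{\eta-I_t}$ for all $\rho<\rho_0$. This event has probability tending to one as $\rho_0\downarrow0$. Define
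\[
(a_t,b_t)=
\begin{cases}
(\log|r'(X_t)|+\eta,\ I_t-\eta),&t\text{ good},\\
(\log M(X_t),\ 0),&\text{otherwise}.
\end{cases}
\]
This sequence is stationary, ergodic and integrable. By dominated convergence, we can fix $\rho_0$ so that $\E a_0<c:=\lambda_++2\eta$ and $\E b_0>h-2\eta$. By \eqref{crude} and the definition of good times,
\[
\Phi_t(\rho)\le e^{-b_t}\Phi_{t+1}(e^{a_t}\rho),\qquad\rho<\rho_0.
\]
The ergodic theorem shows that, a.s.\ for large $n$, we have $\exp(-cn+\sum_{s=0}^{t-1}a_s)<\rho_0$ for all $0\le t\le n$. We may then iterate the last inequality $n$ times, which gives $\Phi_0(e^{-cn})\le\exp(-\sum_{t=0}^{n-1}b_t)$. As $\Phi_0$ is monotone,
\[
\frac{h-2\eta}{\lambda_++2\eta}\le\liminf_{\rho\downarrow0}\frac{\log\Phi_0(\rho)}{\log\rho}\le\limsup_{\rho\downarrow0}\frac{\log\Phi_0(\rho)}{\log\rho}\le1\quad\text{a.s.}
\]
The last bound holds because $2\rho/\Phi_0(\rho)$ has a finite limit, by Besicovitch's theorem. Letting $\eta\downarrow0$ gives $h\le\lambda_+$, and so $h=\lambda_+$ by Step 1. If $\lambda>0$, the same display shows that $\mu_0$ has exact dimension one. In particular it has no atoms, and $X_0$ is not a function of the innovations.

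\emph{Step 3: proof of \eqref{small}.} Let $\lambda>0$. The law $\nu_k$ of $X_0$ given $\mathcal E_k$ is the image of $\pi$ under $f_{-k+1}^0$, an empty composition being the identity. Partition $\R$ into half-open intervals $U_j$ of length $\rho$. Two points at distance at most $\rho$ lie in equal or adjacent intervals. Since $\nu_k(U_j)=\E[\mu_0(U_j)\mid\mathcal E_k]$, Jensen's inequality gives
\[
\iint\P\bigl(|f_1^k(x)-f_1^k(y)|\le\rho\bigr)\pi(dx)\pi(dy)\le3\sum_j\E\nu_k(U_j)^2\le3\sum_j\E\mu_0(U_j)^2\le3\E\Phi_0(\rho).
\]
The pair $(X_1,X_1')$ has a Lebesgue density and both its marginals equal $\pi$. It therefore has a density $w$ with respect to $\pi\otimes\pi$. It is also independent of $(\varepsilon_t)_{t\ge2}$. Hence, for every $K>0$,
\[
\sup_{n\ge1}\P(|D_n|\le\rho)\le3K\,\E\Phi_0(\rho)+\int_{\{w>K\}}w\,d(\pi\otimes\pi).
\]
Let $\rho\downarrow0$ and then $K\to\infty$.
\end{proof}

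\begin{proof}[Proof of Theorem~\ref{main}(b)]
Let $\alpha>0$ be the limit in \eqref{hold}, so that $\omega(\delta)\le\delta^\alpha$. The first two conditions in \eqref{A} hold throughout $\mathcal C(g)$. For the third, define
\[
K=\lceil\log_-|r'(X_0)|\rceil,\qquad\ell_K=\bigl(e^{-K}/(2C_r)\bigr)^{1/\alpha},\qquad N=\lfloor(X_0-\varepsilon_0)/\ell_K\rfloor.
\]
The triple $(\varepsilon_0,K,N)$ specifies an interval of length $\ell_K$ containing $X_0$. By \eqref{mod}, $r'$ does not vanish on this interval. Hence $X_0$ is determined by $(r(X_0),\varepsilon_0,K,N)$, and $\Ent(X_0\mid r(X_0),\varepsilon_0)$ is at most the Shannon entropy of $(K,N)$.

The nonnegative integer variable $K$ has finite mean, and therefore finite entropy. Since $|X_0-\varepsilon_0|\le\|r\|_\infty$, the entropy of $N$ given $K$ is at most $\E\log(2+2\|r\|_\infty/\ell_K)$, which is finite. Theorem~\ref{entropy} now applies.
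\end{proof}

\subsection{Non-smooth regression functions}

Theorem~\ref{entropy} covers threshold autoregressions. Suppose that $r$ has finitely many affine regimes, all with nonzero slope, that $f_\varepsilon$ is bounded, and that $(X_t)$ is an ergodic stationary solution. Then $M(x)\le C(1+1/d(x))$, where $d(x)$ is the distance from $x$ to the thresholds, and $f_\pi$ is bounded. The entropy in \eqref{A} is at most the logarithm of the number of regimes. Thus \eqref{A} holds, and $\lambda>0$ excludes a natural representation.

For an individual function $r$ that is too rough for Theorem~\ref{main}(a), a condition such as \eqref{UI} remains useful. The following variation on the argument of \cite{DT} shows that it need only hold on average, and that no continuity is required.

\begin{proposition}\label{avg}
Assume (D). Suppose that $r$ is differentiable $m$-a.e., that $\log|r'(X_0)|$ is integrable, and that $\lambda>0$. Then
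\[
\lambda\,\P(D_n\to0)\le\inf_{K,\delta>0}\ \liminf_{n\to\infty}\frac1n\sum_{t=2}^n\E\bigl[(\log_-Q_t-K)_+\mathbf 1_{\{|D_t|\le\delta\}}\bigr].
\]
The right side vanishes under the assumptions of \cite[Theorem 3.1]{DT}.
\end{proposition}

\begin{proof}
Both trajectories a.s.\ stay in the set $G$ of Section~\ref{sent}, on which $r$ is countable-to-one. Since $X_1'$ has a density given $X_0$ and $\mathcal E$, it follows that $D_t\ne0$ a.s.

Let $q_\rho(x)=\inf_{0<|y-x|<\rho}|r(y)-r(x)|/|y-x|$, which increases a.e.\ to $|r'(x)|$ as $\rho\downarrow0$. On $\{D_n\to0\}$ we eventually have $Q_t\ge q_\rho(X_t)$. The ergodic theorem and monotone convergence give, a.s.\ on this event,
\[
\liminf_n\frac1n\sum_{t=2}^n\max(\log Q_t,-K)\ge\lambda.
\]
On the same event, $\sum_{t=2}^n\log Q_t=\log|D_{n+1}/D_2|$ is eventually negative, and eventually $|D_t|\le\delta$. Since $\max(\log Q_t,-K)-\log Q_t=(\log_-Q_t-K)_+$, Fatou's lemma proves the inequality.

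Under the assumptions of \cite{DT}, take $\eta\in(0,1)$ and $K=\log(2/\eta)$. Choose $\delta\le\delta_0$ such that $r'$ oscillates by at most $\eta/2$ on intervals of length $\delta$. The integrand then vanishes unless $|r'(X_t)|\le\eta$, and \eqref{UI} applies.
\end{proof}

\section{Natural representations for nonpositive exponents}\label{s4}

Assume (D) and let $r$ be continuous. We first observe that
\begin{equation}\label{close}
\inf_{x,y}\P\bigl(|f_0^1(x)-f_0^1(y)|<\rho\bigr)>0\qquad\text{for every }\rho>0.
\end{equation}
Indeed, for any $a,a'$, the open set $\{u:|r(a+u)-r(a'+u)|<\rho\}$ is nonempty. Otherwise, by continuity, $r(u+d)-r(u)\ge\rho$ for all $u$, with $d=a-a'$ or $d=a'-a$, and $r$ would be unbounded. The probability that $\varepsilon_0$ falls in this set is thus positive. By Fatou's lemma it is lower semicontinuous in $(a,a')$, so it has a positive minimum on $[-\|r\|_\infty,\|r\|_\infty]^2$.

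That local stability and a property such as \eqref{close} lead to synchronization is a known principle; see \cite{N}. To obtain a rate, we use the truncated distance technique of \cite{HMS}.

\begin{proposition}\label{neg}
Assume (D). If $r$ is Lipschitz and $-\infty\le\lambda<0$, there are $C>0$ and $\theta\in(0,1)$ such that
\[
\sup_{x,y}\E|f_1^N(x)-f_1^N(y)|\le C\theta^N,\qquad N\ge1.
\]
Hence a natural representation exists, and $\delta_q(N)$ decays geometrically for every $q\ge1$.
\end{proposition}

\begin{proof}
Let $K\ge1$ be a Lipschitz constant of $r$. Fix $0<c<-\lambda$ and $\eta>0$ with $e^{-c}+\eta K<1$. The densities $f_\varepsilon(\cdot-a)$, $|a|\le\|r\|_\infty$, form a compact subset of $L^1(m)$, and $\pi$ is equivalent to $m$. So there is $\eta'>0$ such that $0\le\phi\le1$ and $\int\phi\,d\pi\le\eta'$ imply $\sup_xP\phi(x)\le\eta$.

By the chain rule and the ergodic theorem, we can fix $n$ with
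\[
\P\bigl(|(f_1^n)'(X_0)|\ge e^{-cn}\bigr)<\eta',\qquad\theta_1:=K^{1/n}(e^{-c}+\eta K)<1.
\]
Let $R(x)\le K^n$ be the supremum of $|f_1^n(y)-f_1^n(x)|/|y-x|$ over $0<|y-x|\le K\delta$. For $\delta$ small enough, $\P(R(X_0)>e^{-cn})\le\eta'$. Taking $\phi(x)=\P(R(x)>e^{-cn})$, we get $\P(R(f_0(x))>e^{-cn})\le\eta$ for every $x$. Therefore, if $|x-y|\le\delta$,
\[
\E|f_0^n(x)-f_0^n(y)|^{1/n}\le\E\bigl(KR(f_0(x))|x-y|\bigr)^{1/n}\le\theta_1|x-y|^{1/n}.
\]
For arbitrary $x,y$, property \eqref{close} with $\rho=\delta K^{-n}/2$ shows that $|f_0^n(x)-f_0^n(y)|\le\delta/2$ with probability at least some $\beta>0$. The distance $d(x,y)=(|x-y|\wedge\delta)^{1/n}$ thus satisfies
\[
\E\,d(f_0^n(x),f_0^n(y))\le\max\{\theta_1,\ 1-\beta(1-2^{-1/n})\}\,d(x,y)
\]
for all $x,y$. We iterate this over independent blocks of $n+1$ steps. The stated bound follows, because $|f_1^N(x)-f_1^N(y)|\le2\|r\|_\infty$ and, in this range, the usual distance is at most a constant times $d$.

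In particular $\E|X_0-f_{-N}^0(0)|\to0$, which gives the representation. Finally, $\delta_q(N)^q\le(2\|r\|_\infty)^{q-1}C\theta^N$.
\end{proof}

The critical case has analogues in \cite{BS,GHL}. We treat it with a test function in the manner of Lamperti \cite{L}.

\begin{proposition}\label{iff}
Assume (D). Suppose that $r'$ is H\"older continuous on $\R$ and that $\sup_x\E|r'(f_1(x))|^{-\gamma}<\infty$ for some $\gamma\in(0,1]$. Then a natural representation exists if and only if $\lambda\le0$.
\end{proposition}

\begin{proof}
By Theorem~\ref{main}(b) and Proposition~\ref{neg}, only the case $\lambda=0$ remains. Let $(\tilde X_t)$ be a copy of $(X_t)$ which is conditionally independent of it given $\mathcal E$. The pair is stationary. The conditional law of $(X_s)_{s\le t}$ given $\mathcal E$ involves only $(\varepsilon_s)_{s\le t}$, so $\varepsilon_{t+1}$ is independent of $\mathcal G_t=\sigma(X_s,\tilde X_s:s\le t)$. It suffices to prove that $X_0=\tilde X_0$ a.s., for then $\mu_0$ is a Dirac mass.

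Suppose not. The events $\{X_t\ne\tilde X_t\}$ are nested and have the same probability, so they coincide a.s. We condition on this common event. This preserves stationarity and the independence of $\varepsilon_{t+1}$ and $\mathcal G_t$.

Let $\zeta=\log|r'|$. The function $P\zeta$ is bounded and has $\pi$-mean zero. By uniform ergodicity, $v=\sum_{k\ge1}P^k\zeta$ is bounded, and $v=P\zeta+Pv$. Set
\[
W_t=-\log|r(X_t)-r(\tilde X_t)|-v(X_t),\qquad U=v(X_0)-v(X_1)-\zeta(X_1).
\]
Then $\E[U\mid\mathcal G_0]=0$. Since $r$ is bounded, $\{|r'|<u\}$ is a nonempty open set for each $u>0$. Hence $\P(U\ge1\mid\mathcal G_0)\ge\beta$ for some constant $\beta>0$. If $\alpha$ is the H\"older exponent of $r'$, the mean value theorem gives
\[
W_1\ge W_0+U-\Delta,\qquad\Delta=\log\bigl(1+Ce^{-\alpha W_0}/|r'(X_1)|\bigr).
\]
Put $\sigma=\alpha\gamma/2$. From $\log(1+u)\le u^\gamma/\gamma$ we get $\E[\Delta\mid\mathcal G_0]\le C'e^{-2\sigma W_0}$.

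The function $\Psi(w)=w_++\sigma^{-1}e^{-\sigma w_+}$ is convex, nondecreasing and $1$-Lipschitz. On $\{W_0\ge0\}$, it follows that
\begin{align*}
\E[\Psi(W_1)-\Psi(W_0)\mid\mathcal G_0]&\ge\beta\{\Psi(W_0+1)-\Psi(W_0)-\Psi'(W_0)\}-C'e^{-2\sigma W_0}\\
&=\beta'e^{-\sigma W_0}-C'e^{-2\sigma W_0},
\end{align*}
with $\beta'>0$. Choose $w_0>0$ such that this is nonnegative for $W_0>w_0$ and such that $\P(W_0\le w_0)>0$.

Put $Y_t=\Psi(W_t\vee w_0)$. The increment $Y_1-Y_0$ is bounded below, since $r$ is Lipschitz and $v$ is bounded. Its conditional mean is nonnegative on $\{W_0>w_0\}$. On $\{W_0\le w_0\}$ the increment is nonnegative, and it is positive with positive conditional probability by \eqref{close}. Thus $\E(Y_1-Y_0)>0$. On the other hand, the variables $Y_1\wedge k-Y_0\wedge k$ have mean zero and are uniformly bounded below. Fatou's lemma gives $\E(Y_1-Y_0)\le0$, a contradiction.
\end{proof}

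\begin{remark}
Proposition~\ref{iff} applies to the example $r(x)=a\sin x$, $a\ne0$, with Gaussian noise, studied in \cite[Section 3.3]{DT}. One can take $\gamma=1/2$, because the periodized Gaussian density is bounded and $|\cos x|^{-1/2}$ is locally integrable. This model has a natural representation exactly for those $a$ at which its exponent is nonpositive.
\end{remark}

\section{Conclusion}\label{s5}

Under (D), what a positive Lyapunov exponent implies depends on the modulus of continuity of $r'$. Within the scale of gauges, it always excludes a natural representation exactly in the H\"older case, and it always excludes almost sure synchronization exactly when \eqref{div} holds. Below that threshold, the theorem of \cite{DT} is false without an additional assumption such as \eqref{UI}.

Our counterexamples exploit the behavior of $r$ at infinity, and we have not determined the thresholds within the smaller class of periodic functions. We also do not know whether the assumptions of \cite[Theorem 3.1]{DT} alone exclude a natural representation. Finally, our proofs are one-dimensional, and it would be interesting to find the corresponding thresholds for the top exponent of vector or higher-order autoregressions.

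\end{document}
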